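# Cyclic Resolvent Iterations in Smooth Uniformly Convex Spaces: Zeros of the Sum in Place of Common Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic resolvent iteration for finitely many maximal monotone operators with a common zero, in a uniformly convex Banach space that is only assumed to be smooth. For constant parameters, every weak cluster point is a zero of the weighted sum of the operators and satisfies an orthogonality condition. It need not be a common zero. Every infinite dimensional uniformly convex and uniformly smooth space carries a skew linear operator and a normal cone operator whose only common zero is the origin, and for which any nonempty weakly compact, weakly connected set of zeros of the sum is the weak cluster set of an orbit in some equivalent norm. That norm is Fréchet differentiable, uniformly convex and arbitrarily close to a multiple of the given one. For any family of at least two operators with a common zero, our description of the possible limits over all smooth uniformly convex renormings is exact once a fixed linear block is added.

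**Keywords:** Maximal monotone operator, Resolvent, Common zero, Duality mapping, Renorming.

**2020 Mathematics subject classification:** 47H05, 47J25, 46B03, 46B20.

## 1. Introduction

Throughout, $E$ is a real Banach space, $E^*$ is its dual and $\rightharpoonup$ denotes weak convergence. We write $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. Differentiability of a norm always refers to points other than the origin. When $E$ is smooth, its normalized duality mapping $J$ is the Gâteaux gradient of $\frac12\|\cdot\|^2$. It satisfies $J(tx)=tJx$ for real $t$, and we put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The following facts are standard [6, 7, 18].

1. If $E$ is smooth and uniformly convex, then it is reflexive and $J$ is a strictly monotone bijection. The inverse $J^{-1}$ is the duality mapping of $E^*$ and is uniformly continuous on bounded sets.
2. If the norm is uniformly Gâteaux differentiable, then $J$ is norm-to-weak* uniformly continuous on bounded sets.
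3. A smooth space is uniformly smooth exactly when $J$ is norm-to-norm uniformly continuous on bounded sets. Its norm is then $C^1$ and uniformly Gâteaux differentiable. Every finite dimensional smooth space is uniformly smooth.

We call an equivalent norm *admissible* if it is smooth and uniformly convex. In such a norm a maximal monotone operator $T:E\rightrightarrows E^*$ has single-valued, everywhere defined resolvents $J_r^T=(J+rT)^{-1}J$, $r>0$. The normal cone operator of a closed subspace $L$ is given by $N_Lx=L^\perp$ for $x\in L$ and $N_Lx=\emptyset$ otherwise. Each of its resolvents is the generalized projection $\Pi_L$ of Alber [1]. A monotone operator $T$ is *paramonotone* if $x^*\in Tx$, $y^*\in Ty$ and $\langle x-y,x^*-y^*\rangle=0$ imply $y^*\in Tx$. Subdifferentials of convex functions, and hence normal cone operators, are paramonotone.

Let $T_1,\dots,T_l$ be maximal monotone and suppose that $F=\bigcap_jT_j^{-1}0$ is nonempty. The basic method for finding a point of $F$ is
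$$x_{n+1}=J^{T_l}_{r_{l,n}}\circ\cdots\circ J^{T_1}_{r_{1,n}}x_n,\qquad \liminf_{n\to\infty}r_{j,n}>0\quad(1\le j\le l).\tag{1.1}$$
For $l=1$ in a Hilbert space this is the proximal point algorithm of Martinet [14] and Rockafellar [17].

In 1996 Reich [16] proved a weak convergence theorem for cyclic products of mappings that are strongly nonexpansive with respect to a Bregman distance. In 2004 Kamimura, Kohsaka and Takahashi [9] treated the case $l=1$ in uniformly convex and uniformly smooth spaces. In 2008 Kohsaka and Takahashi [12] weakened uniform smoothness to uniform Gâteaux differentiability. In [9, 12], a uniform differentiability hypothesis puts the weak cluster points in $F$, and weak sequential continuity of $J$ shows that there is only one of them.

In 2017 Alimohammady, Ramazannejad, Bagheri and Shahkoohi [2, Theorems 3.1 and 3.4] stated weak convergence theorems for a scheme containing (1.1). They assume that $E$ is 2-uniformly convex and *smooth*, and that $J$ is weakly sequentially continuous. No uniform differentiability hypothesis appears in their statements. This raises the question of what remains when weak sequential continuity is removed. One might expect that the cluster points still lie in $F$, so that the iteration converges weakly whenever $F$ is a singleton.

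We show that this is true for one operator and false for two, and we determine what replaces $F$. For constant parameters $r_{j,n}=r_j$, put
$$Z(T_1,\dots,T_l)=\Big\{x:\ \text{there are } w_j\in T_jx \text{ with } \sum_j r_jw_j=0 \text{ and } \langle x,w_j\rangle=0 \text{ for all } j\Big\}.\tag{1.2}$$
This set contains $F$ and does not depend on the norm. If $0\in F$, it is the whole zero set of $\sum_jr_jT_j$, because monotonicity then gives $\langle x,w_j\rangle\ge0$. Our results are as follows.

- In every admissible norm, $\omega_w(x_n)\subset Z(T_1,\dots,T_l)$ for constant parameters (Theorem 3.1). For one operator, or for paramonotone operators, the cluster points are common zeros without any uniform differentiability (Corollary 3.2).
- Every infinite dimensional uniformly convex and uniformly smooth space carries a pair $(S,N_L)$ with $F=\{0\}$ and $Z=L$ infinite dimensional. The weak cluster sets that occur for this pair in admissible norms are exactly the nonempty weakly compact, weakly connected subsets of $L$. This holds for every parameter sequence bounded away from $0$ and $\infty$ (Theorem 3.3).
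- For any family of $l\ge2$ operators with a common zero, enlarged by a fixed linear block, every point of $Z$ is the weak limit of an orbit in some admissible norm (Theorem 3.7).

In particular, weak sequential continuity cannot be removed from the theorems of [2], even for a unique solution and a $C^\infty$ norm on $\ell_2$.

Several earlier ideas are used. Passty [15] showed that products of resolvents in Hilbert space with suitably *vanishing* parameters converge ergodically to a zero of the sum. A skew operator paired with a subspace is used in [20], also in Hilbert space and with vanishing parameters. Here the parameters stay away from zero, and the sum appears because $Jx$ can move far while $x$ hardly moves. The last step of Theorem 3.1 is close to the demiclosedness argument for several operators in [3]. Paramonotonicity is a familiar hypothesis for Bregman proximal methods; see [5]. Orbits that follow a noncompact curve slowly appear in Hundal's example [8] and recently in [4]. Smoothing a norm by a locally finite sum is a standard renorming device; see [7, Chapter V].

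## 2. Preliminaries

We begin with two known lemmas.

**Lemma 2.1.** [10, 11] *Let $E$ be smooth and uniformly convex.*

*(a) If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

*(b) If $T$ is maximal monotone, $0\in Tz$ and $r>0$, then $\phi(z,J_r^Tx)+\phi(J_r^Tx,x)\le\phi(z,x)$ for all $x\in E$.*

**Lemma 2.2.** [19] *Put $Q(x,y)=\frac12\|x\|^2+\frac12\|y\|^2-\|\frac{x+y}2\|^2$. The norm is uniformly convex if and only if, for bounded sequences, $Q(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$. It is 2-uniformly convex if and only if $Q(x,y)\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$.*

Our examples use the following operators. Let $L$ be a closed, separable, infinite dimensional subspace of $E$, and let $S:E\to E^*$ be bounded and linear. We call $(S,L)$ an *isotropic pair* if

(S1) $\langle x,Sy\rangle=-\langle y,Sx\rangle$ for all $x,y\in E$;

(S2) $S(L)\subset L^\perp$;

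(S3) $S$ is injective on $L$.

In this case $S$ and $N_L$ are maximal monotone, and
$$S^{-1}0\cap N_L^{-1}0=\{0\},\qquad (S+N_L)^{-1}0=L .$$

**Lemma 2.3.** *Every infinite dimensional Banach space has an isotropic pair.*

*Proof.* Take a normalized basic sequence $\{f_i\}$, which exists by [13, Theorem 1.a.5]. Extend its coefficient functionals to a bounded sequence $\{f_i^*\}$ in $E^*$. Let $L$ be the closed span of $\{f_{2i}\}$, and put
$$Sx=\sum_{i\ge1}2^{-i}\big(\langle x,f_{2i}^*\rangle f_{2i-1}^*-\langle x,f_{2i-1}^*\rangle f_{2i}^*\big).$$
Condition (S1) is clear. For $x\in L$ the second term of each summand vanishes, which gives (S2) and (S3). □

In the next two lemmas $(E,|\cdot|)$ is uniformly convex and uniformly smooth, with duality mapping $J_0$. The dual norm is also written $|\cdot|$. By uniform convexity, for $0<t\le1$ we may fix $\delta(t)\in(0,1)$ such that
$$|p|=|p'|=1,\quad |p-p'|\ge t\quad\Longrightarrow\quad\langle p',J_0p\rangle\le1-\delta(t).\tag{2.1}$$
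We also fix $\varepsilon_0\in(0,\frac15]$ with $1-\delta(\frac14)+2\varepsilon_0<(1-\varepsilon_0)^2$.

The first lemma prescribes the duality mapping along a sequence.

**Lemma 2.4.** *Let $0<\varepsilon\le\varepsilon_0$. Let $\{p_k\}_{k\ge1}$ be unit vectors whose weak cluster points all have norm at most $\frac12$. Suppose that $\zeta_k\in E^*$ satisfy*
$$|\zeta_k|\le\varepsilon,\qquad\langle p_k,\zeta_k\rangle=0,\qquad|\langle p_m,J_0p_k+2\zeta_k\rangle|<1\quad(m\ne k).\tag{2.2}$$
*Then there is a uniformly convex $C^1$ norm $\|\cdot\|$, with duality mapping $J$, such that*
$$(1-\varepsilon)|x|\le\|x\|\le(1+4\varepsilon)|x|\quad(x\in E),\qquad Jp_k=J_0p_k+\zeta_k\quad(k\ge1).$$
*It is 2-uniformly convex if $|\cdot|$ is, and it is $C^\infty$ if $|\cdot|$ is.*

*Proof.* Put $g_k=J_0p_k+2\zeta_k$. Then $\langle p_k,g_k\rangle=1$ and $|g_k|\le1+2\varepsilon$. Moreover $\limsup_m|\langle p_m,g_k\rangle|\le|g_k|/2<1$. Hence (2.2) gives $\theta_k\in(0,\varepsilon]$ such that
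$$|\langle p_m,g_k\rangle|\le1-\theta_k\qquad(m\neq k).$$
Set $\theta_0=\varepsilon$. For $k\ge0$ choose an even convex $C^\infty$ function $\psi_k:\mathbb R\to[0,\infty)$ that vanishes on $[-1+\theta_k,1-\theta_k]$ and has $\psi_k(1)=1$. By convexity, $\psi_k(t)>1$ for $|t|>1$. Define
$$\Phi(x)=\psi_0\big((1-\varepsilon)|x|\big)+\sum_{k\ge1}\psi_k(\langle x,g_k\rangle).$$
This function is even, convex and lower semicontinuous. It vanishes when $|x|\le(1-\varepsilon)/(1+2\varepsilon)$ and exceeds $1$ when $|x|>1/(1-\varepsilon)$. So the Minkowski functional $\nu$ of $\{\Phi\le1\}$ is a norm, and
$$(1-\varepsilon)|x|\le\nu(x)\le(1+4\varepsilon)|x|,\qquad\langle x,g_k\rangle\le\nu(x).\tag{2.3}$$

We claim that $\limsup_k|\langle x,J_0p_k\rangle|\le1-\delta(\frac14)$ for every unit vector $x$. Otherwise (2.1) puts infinitely many $p_k$ within distance $\frac14$ of $x$ or of $-x$. This gives a weak cluster point of norm at least $\frac34$, a contradiction. Consequently, for $|x|\le1/(1-\varepsilon)$,
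$$\limsup_k|\langle x,g_k\rangle|\le\frac{1-\delta(\frac14)+2\varepsilon}{1-\varepsilon}<1-\varepsilon .$$
Since $\{g_k\}$ is bounded, all but finitely many terms of $\Phi$ vanish on a neighbourhood of such an $x$. Thus $\Phi$ is $C^1$ near $\{\nu\le1\}$, and it is $C^\infty$ there if $|\cdot|$ is $C^\infty$. If $\nu(x)=1$, then $\Phi(x)=1$ and $\langle x,\Phi'(x)\rangle\ge\Phi(x)-\Phi(0)=1$. The implicit function theorem, applied to $\Phi(x/\nu(x))=1$, gives the same differentiability for $\nu$.

We have $\Phi(p_k)=\psi_k(1)=1$. With (2.3), this shows that $\nu(p_k)=1$ and $\nu'(p_k)=g_k$. Now put
$$\|x\|^2=\tfrac12\big(|x|^2+\nu(x)^2\big).$$
Then $Jp_k=\frac12(J_0p_k+g_k)=J_0p_k+\zeta_k$. The bounds follow from (2.3). The convexity assertions follow from Lemma 2.2, since $\nu^2$ is convex. □

The second lemma provides the curve that the orbit will follow. For a closed subspace $L$, let $J_L:L\to L^*$ be its duality mapping, so that $J_Lx=(J_0x)|_L$.

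**Lemma 2.5.** *Let $L\subset E$ be a closed, separable, infinite dimensional subspace, and let $D$ be a dense linear subspace of $L^*$. Let $K\subset\{x\in L:|x|\le\frac12\}$ be nonempty, weakly compact and weakly connected. Then there are $\xi_1,\xi_2,\ldots\in D$ such that the continuous curve*
$$x(i+t)=J_L^{-1}\big((1-t)\xi_i+t\xi_{i+1}\big)\qquad(i\in\mathbb N,\ 0\le t\le1)$$
*has the following properties:*

*(a) $x(s)$ and $x(s')$ are linearly independent for $s\ne s'$;*

*(b) $\langle x(s),\xi_{i+1}-\xi_i\rangle<0$ for $i\le s\le i+1$;*

*(c) $|x(s)|$ decreases to $1$;*

*(d) $\operatorname{diam}x([i,i+1])\to0$ and $\omega_w(x(i))=K$.*

*Proof.* On the unit ball of $L$ the weak topology is induced by a norm $|x|_w=\sum_k2^{-k}|\langle x,h_k\rangle|$, where $\{h_k\}$ is dense in the unit ball of $L^*$. In this metric $K$ is compact and connected. Concatenating $1/m$-chains through finite $1/m$-nets of $K$, $m=1,2,\dots$, we obtain $c_j\in K$ with $c_{j+1}-c_j\rightharpoonup0$ and $\omega_w(c_j)=K$.

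Let $\{f_j\}$ be a normalized basic sequence in $L$. It is weakly null by reflexivity, and the segments $[f_j,f_{j+1}]$ stay uniformly away from $0$. Let $c(\tau)$ and $f(\tau)$, $\tau\ge1$, be the piecewise affine interpolations of these two sequences. There is a unique $\varrho(\tau)>0$ for which
$$\gamma(\tau)=c(\tau)+\varrho(\tau)f(\tau)$$
is a unit vector. The function $\varrho$ is bounded, so $\gamma(\tau)-c_{\lfloor\tau\rfloor}\rightharpoonup0$. The convex function $t\mapsto|c(\tau)+tf(\tau)|$ is at most $\frac12$ at $0$, and therefore has positive derivative at $\varrho(\tau)$. By the implicit function theorem, $\gamma$ is $C^1$ on each interval $[j,j+1]$.

Divide such an interval into $M$ equal parts. If $u,u'$ are the values of $\gamma$ at consecutive division points, then $|u-u'|=O(1/M)$. Uniform continuity of $J_0$ gives, uniformly over the parts,
$$0\le1-\langle u',J_0u\rangle\le\langle u'-u,J_0u'-J_0u\rangle=o(1/M).$$
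Dividing every interval finely enough, we therefore obtain unit vectors $u_i\in L$ such that
$$\omega_w(u_i)=K,\qquad|u_{i+1}-u_i|\to0,\qquad\sum_i\sigma_i\le\tfrac14,\quad\text{where }\sigma_i=1-\langle u_{i+1},J_0u_i\rangle .$$

Put $\rho_i=\prod_{k\ge i}(1-\sigma_k-2^{-k-2})^{-1}$. Then $\rho_i\to1$ and $\rho_{i+1}<\rho_i\langle u_{i+1},J_0u_i\rangle$. Hence the choice $\xi_i=\rho_iJ_Lu_i$ satisfies
$$\langle J_L^{-1}\xi_{i+1},\xi_{i+1}-\xi_i\rangle<0\qquad(i\ge1).\tag{2.4}$$
These conditions are open, and each $\xi_i$ occurs in at most two of them. We can therefore perturb the $\xi_i$, one after another, to linearly independent elements of $D$ that satisfy (2.4) and $|\xi_i-J_Lu_i|\to0$.

Linear independence and the homogeneity of $J_L$ give (a). Monotonicity of $J_L^{-1}$ and (2.4) give (b). On $[i,i+1]$ the derivative of $\frac12|x(s)|^2=\frac12|J_Lx(s)|^2$ is the quantity in (b), and $|\xi_i|\to1$; this gives (c). Finally, $J_L$ and $J_L^{-1}$ are uniformly continuous on bounded sets. Hence $\max_{i\le s\le i+1}|x(s)-u_i|\to0$, which gives (d). □

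## 3. Main Results

We first show what smoothness alone guarantees. We use the convention $q/\infty=0$.

**Theorem 3.1.** *Let $E$ be smooth and uniformly convex. Let $T_1,\dots,T_l$ be maximal monotone with $F=\bigcap_jT_j^{-1}0\neq\emptyset$, and let $\{x_n\}$ be generated by (1.1). Then $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$. For every $x\in\omega_w(x_n)$ there are $q_j\in E^*$ and $\lambda_j\in[\liminf_nr_{j,n},\limsup_nr_{j,n}]$ such that*
$$q_j/\lambda_j\in T_jx,\qquad\sum_{j=1}^lq_j=0,\qquad\langle x,q_j\rangle=\langle z,q_j\rangle=0\quad(z\in F,\ 1\le j\le l).$$
*In particular, $\omega_w(x_n)\subset Z(T_1,\dots,T_l)$ when the parameters are constant.*

*Proof.* The proof has three steps.

**Step 1.** *Asymptotic regularity.* Put $y_n^0=x_n$ and $y_n^j=J^{T_j}_{r_{j,n}}y_n^{j-1}$, so that $y_n^l=x_{n+1}$. For $z\in F$, Lemma 2.1(b) gives
$$\phi(z,y_n^j)+\sum_{i\le j}\phi(y_n^i,y_n^{i-1})\le\phi(z,x_n).$$
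Thus $\{\phi(z,x_n)\}$ converges and all the sequences are bounded. By Lemma 2.1(a), $\|y_n^j-y_n^{j-1}\|\to0$. The functionals
$$d_{j,n}=Jy_n^{j-1}-Jy_n^j\in r_{j,n}T_jy_n^j$$
are bounded. They need not tend to zero, but
$$\langle y_n^j,d_{j,n}\rangle=\langle y_n^j-y_n^{j-1},Jy_n^{j-1}\rangle+\|y_n^{j-1}\|^2-\|y_n^j\|^2\to0 .\tag{3.1}$$

**Step 2.** *Averaging over long blocks.* Let $x_{n_k}\rightharpoonup x$. Put
$$t_k=\frac1k+\sup_{n\ge n_k}\sum_j\|y_n^j-y_n^{j-1}\|,\qquad M_k=\lceil t_k^{-1/2}\rceil,\qquad W_k=\{n_k,\dots,n_k+M_k-1\}.$$
Then $M_k\to\infty$, and
$$\|y_n^j-x_{n_k}\|\le M_kt_k\to0\qquad(n\in W_k).\tag{3.2}$$
Let $q_{j,k}$ and $\lambda_{j,k}$ be the arithmetic means of $d_{j,n}$ and $r_{j,n}$ over $n\in W_k$. Passing to a subsequence, we may assume that $q_{j,k}\rightharpoonup q_j$ and $\lambda_{j,k}\to\lambda_j$, where $\lambda_j$ lies in the stated interval. Since
$$\sum_jq_{j,k}=\frac{Jx_{n_k}-Jx_{n_k+M_k}}{M_k}\to0,$$
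we have $\sum_jq_j=0$.

If $a^*\in T_ja$, monotonicity gives $\langle y_n^j-a,d_{j,n}\rangle\ge r_{j,n}\langle y_n^j-a,a^*\rangle$. Average this over $W_k$, divide by $\lambda_{j,k}$, and use (3.1) and (3.2). With $w_j=q_j/\lambda_j$ we obtain $-\langle a,w_j\rangle\ge\langle x-a,a^*\rangle$, that is,
$$\langle x-a,w_j-a^*\rangle\ge\langle x,w_j\rangle\qquad(a^*\in T_ja).\tag{3.3}$$
For $a^*=0$, the same averaging without the division gives
$$\langle a,q_j\rangle\le0\qquad(a\in T_j^{-1}0).\tag{3.4}$$

**Step 3.** *Use of maximality.* We claim that $\langle x,q_j\rangle\le0$ for each $j$. If $\lambda_j=\infty$, then (3.3) and maximality give $0\in T_jx$, and (3.4) applies. Suppose that $\lambda_j<\infty$ and $\langle x,w_j\rangle>0$. Then (3.3) and maximality give $w_j\in T_jx$. Taking $(a,a^*)=(x,w_j)$ in (3.3) yields a contradiction. This proves the claim.

Since $\sum_jq_j=0$, all the numbers $\langle x,q_j\rangle$ vanish. Now (3.3) and maximality give $w_j\in T_jx$. In the same way, (3.4) gives $\langle z,q_j\rangle=0$ for $z\in F$. □

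**Corollary 3.2.** *In the setting of Theorem 3.1, $\omega_w(x_n)\subset F$ in each of the following cases:*

*(a) $l=1$;*

*(b) for each $j$, either $T_j$ is paramonotone or $r_{j,n}\to\infty$;*

*(c) the norm is uniformly Gâteaux differentiable;*

*(d) $J$ is weakly sequentially continuous.*

*The sequence converges weakly to a point of $F$ in case (d), and also in cases (a)–(c) if $F$ is a singleton.*

*Proof.* In case (a), $q_1=0$. In case (b), either $\lambda_j=\infty$, or paramonotonicity applies to $\langle x-z,w_j-0\rangle=0$ with $z\in F$. In case (c), $d_{j,n}\rightharpoonup0$, so $q_j=0$. The same holds in case (d), as one sees by passing to subsequences along which $x_n$ converges weakly.

It remains to prove uniqueness of the cluster point in case (d). For $x,x'\in\omega_w(x_n)\subset F$, the difference $\phi(x,x_n)-\phi(x',x_n)$ converges, and hence so does $\langle x-x',Jx_n\rangle$. Thus $\langle x-x',Jx-Jx'\rangle=0$ and $x=x'$. □

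Cases (c) and (d) are the familiar situations of [2, 12, 16]. We now show that the conclusion can fail for two operators, one of which is a normal cone operator. For $T_1=S$ and $T_2=N_L$, the iteration (1.1) reads
$$x_{n+1}=\Pi_LJ^S_{r_n}x_n .\tag{3.5}$$

**Theorem 3.3.** *Let $(E,|\cdot|)$ be uniformly convex and uniformly smooth, let $(S,L)$ be an isotropic pair in $E$, and let $0<r_-\le r_n\le r_+<\infty$. For $K\subset E$ the following are equivalent:*

*(i) $K$ is a nonempty, weakly compact, weakly connected subset of $L=(S+N_L)^{-1}0$;*

*(ii) for some admissible norm $\|\cdot\|$ and some $x_1$, the sequence (3.5), computed in that norm, satisfies $\omega_w(x_n)=K$.*

*Given $\beta>1$, the norm in (ii) can be chosen of class $C^1$ with $\mu|x|\le\|x\|\le\beta\mu|x|$ for some $\mu>0$. It can also be chosen 2-uniformly convex if $|\cdot|$ is, and $C^\infty$ if $|\cdot|$ is.*

*Proof.* Assume (ii). By Theorem 3.1, $\{x_n\}_{n\ge2}$ lies in a closed ball of $L$ and its steps tend to zero. That ball is a compact metric space in the weak topology. The cluster set of a sequence with vanishing steps in such a space is nonempty, compact and connected. So (i) holds.

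We prove the converse in five steps. Write $\hat v=v/|v|$ for $v\neq0$, and let $|S|$ be the operator norm of $S$.

**Step 1.** *Normalization.* Fix $\varepsilon\in(0,\varepsilon_0]$ with $(1+4\varepsilon)/(1-\varepsilon)\le\beta$. A positive multiple of an orbit of (3.5) is again an orbit. Multiplying a norm by $\lambda$ multiplies its duality mapping by $\lambda^2$, which has the same effect as replacing $r_n$ by $r_n/\lambda^2$. We may therefore assume that
$$K\subset\{|x|\le\tfrac12\},\qquad r_+|S|\le\varepsilon/2 .$$

**Step 2.** *The curve.* Define $R:E\to L^*$ by $Rv=(Sv)|_L$. By (S2), $R$ vanishes on $L$. If $x\in L$ annihilates $R(E)$, then $Sx=0$ by (S1), and so $x=0$ by (S3). Since $L$ is reflexive, $R(E)$ is dense in $L^*$.

Apply Lemma 2.5 with $D=R(E)$, and choose $v_i\in E$ with
$$Rv_i=\Delta_i:=\xi_{i+1}-\xi_i .$$
Since $\Delta_i\ne0$, we have $v_i\notin L$.

Let $\Gamma_i=\{\hat x(s):i\le s\le i+1\}$, a compact set. For each $i$ there is $\kappa_i\in(0,\frac12]$ such that
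$$\langle p,\Delta_i\rangle\le-\kappa_i\quad\text{whenever }p\in L\text{ and }\operatorname{dist}(p,\Gamma_i)<2\kappa_i,\tag{3.6}$$
$$\operatorname{dist}(\Gamma_i,\Gamma_j)\ge2\kappa_i\quad(|j-i|\ge2),\qquad\operatorname{dist}(\Gamma_i,-\Gamma_j)\ge2\kappa_i\quad(j\ge1).\tag{3.7}$$
Indeed, (3.6) holds for small $\kappa_i$ by Lemma 2.5(b) and compactness. Each distance in (3.7) is positive by Lemma 2.5(a). If these distances tended to zero along a sequence $j\to\infty$, then $K$ would contain a unit vector, by Lemma 2.5(c) and (d). This is excluded by Step 1.

**Step 3.** *The orbit.* Divide $[i,i+1]$ into $M_i$ equal parts, with $M_i$ to be chosen. List all division points as $1=s_1<s_2<\cdots$ and put $x_n=x(s_n)$. Say that $n$ belongs to *stage $i$* if $i\le s_n<i+1$. For such $n$,
$$J_Lx_{n+1}-J_Lx_n=\Delta_i/M_i .$$
Put $b_n=-v_i/(r_nM_i)$. Let $y_n$ minimize $\phi_0(\cdot,x_{n+1})$ over $b_n+L$, where $\phi_0$ is the functional $\phi$ of the norm $|\cdot|$. Then
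$$y_n\in b_n+L,\qquad y_n\notin L,\qquad(J_0y_n)|_L=J_Lx_{n+1}.\tag{3.8}$$
In particular $|y_n|\ge|x_{n+1}|\ge1$. Define
$$\eta_n=J_0y_n+r_nSy_n-J_0x_n,\qquad e_n=\eta_n-r_nSx_n.\tag{3.9}$$
We have $\eta_n\in L^\perp$, because
$$\eta_n|_L=J_Lx_{n+1}+r_nRb_n-J_Lx_n=0 .$$

Let $m_i$ be the maximum over stage $i$ of
$$|y_n-x_n|+|\hat y_n-\hat x_n|+|e_n|+|b_n| .$$
Fix $i$ and let $M_i\to\infty$. Then $b_n\to0$ and $x_{n+1}-x_n\to0$. Also $\phi_0(y_n,x_{n+1})\le\phi_0(x_{n+1}+b_n,x_{n+1})\to0$, so $y_n-x_{n+1}\to0$ by Lemma 2.1(a). These limits are uniform over the stage and over all values $r_n\in[r_-,r_+]$. Since $J_0$ is uniformly continuous on bounded sets, $m_i\to0$ with the same uniformity. We can thus choose each $M_i$, independently of the others, so that
$$m_i<\min\{\varepsilon/2,\ 1/i,\ \kappa_i,\ \delta(\kappa_i)\},\qquad m_i|v_j|\le r_-\kappa_j\quad(|j-i|\le1).\tag{3.10}$$
It follows that $|\eta_n|\le r_+|S||x_n|+\varepsilon/2\le\varepsilon|x_n|$. By Lemma 2.5, the four sequences $\{x_n\}$, $\{y_n\}$, $\{\hat x_n\}$ and $\{\hat y_n\}$ all have weak cluster set $K$.

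**Step 4.** *We verify (2.2) for the data*
$$p_{2n-1}=\hat x_n,\quad\zeta_{2n-1}=\eta_n/|x_n|,\qquad p_{2n}=\hat y_n,\quad\zeta_{2n}=0.\tag{3.11}$$
The first two conditions in (2.2) hold by Step 3.

No two of the $p_k$ are proportional. For two of the $x_n$ this is Lemma 2.5(a). For two of the $y_n$ it follows from the same lemma and the last identity in (3.8). Finally, $x_n\in L$ while $y_m\notin L$. By strict convexity, $|\langle p_m,J_0p_k\rangle|<1$ for $m\ne k$. This settles every case in which $\langle p_m,\zeta_k\rangle=0$.

Since $\eta_n\in L^\perp$, it only remains to prove that, for all $m$ and $n$,
$$|\langle\hat y_m,J_0\hat x_n\rangle+\vartheta|<1,\qquad\text{where }\vartheta=\frac{2\langle b_m,\eta_n\rangle}{|y_m|\,|x_n|}.\tag{3.12}$$
Let $m$ belong to stage $i$ and $n$ to stage $j$. Then
$$|\vartheta|\le2\varepsilon|b_m|\le m_i<\delta(\kappa_i).$$
By (3.7) and (3.10), $|\hat y_m+\hat x_n|\ge\kappa_i$. Hence (2.1) gives $\langle\hat y_m,J_0\hat x_n\rangle\ge-1+\delta(\kappa_i)$, which proves the lower bound in (3.12).

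For the upper bound, suppose first that $\operatorname{dist}(\hat x_n,\Gamma_i)\ge2\kappa_i$. Then $|\hat y_m-\hat x_n|\ge\kappa_i$, so $\langle\hat y_m,J_0\hat x_n\rangle\le1-\delta(\kappa_i)$, and the bound follows.

Suppose instead that $\operatorname{dist}(\hat x_n,\Gamma_i)<2\kappa_i$. Then $|j-i|\le1$ by (3.7). By (S1) and (3.6),
$$\langle v_i,Sx_n\rangle=-\langle x_n,\Delta_i\rangle\ge\kappa_i|x_n|\ge\kappa_i .$$
The second part of (3.10) now gives
$$\langle v_i,\eta_n\rangle=r_n\langle v_i,Sx_n\rangle+\langle v_i,e_n\rangle\ge r_-\kappa_i-|v_i|m_j\ge0 .$$
Since $b_m$ is a negative multiple of $v_i$, we get $\vartheta\le0$. Together with $\langle\hat y_m,J_0\hat x_n\rangle<1$, this proves (3.12).

**Step 5.** *The norm.* Apply Lemma 2.4 to (3.11). The resulting norm has all the stated geometric properties, and by homogeneity its duality mapping satisfies
$$Jx_n=J_0x_n+\eta_n,\qquad Jy_n=J_0y_n .$$
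By (3.9), $Jy_n+r_nSy_n=Jx_n$, so $y_n=J^S_{r_n}x_n$. By (3.8) and $\eta_{n+1}\in L^\perp$, we have $Jy_n-Jx_{n+1}\in L^\perp$, so $x_{n+1}=\Pi_Ly_n$. Thus $\{x_n\}$ is an orbit of (3.5) in the new norm, and $\omega_w(x_n)=K$. □

**Corollary 3.4.** *A uniformly convex and uniformly smooth space is finite dimensional if and only if the inclusion $\omega_w(x_n)\subset F$ holds in every admissible norm, for every iteration (1.1) with $F\neq\emptyset$.*

*Proof.* In finite dimensions Corollary 3.2(c) applies. In infinite dimensions use Lemma 2.3 and Theorem 3.3, with $K$ consisting of one nonzero point of $L$. □

**Example 3.5.** Let
$$Y=\ell_2\times\ell_2,\qquad L=\ell_2\times\{0\},\qquad S(a,b)=(-b,a),\tag{3.13}$$
where $Y^*$ is identified with $Y$, and let $r_n=1$. In the Hilbert norm, (3.5) maps $(a,0)$ to $(a/2,0)$. So every orbit converges geometrically to the unique common zero $0$.

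By Theorem 3.3, for each $a\ne0$ there is a 2-uniformly convex $C^\infty$ norm, arbitrarily close to a multiple of the Hilbert norm, in which some orbit converges weakly to $(a,0)$. In another such norm, some orbit has the entire Hilbert unit ball of $L$ as its set of weak cluster points.

**Remark 3.6.** In [2, Theorems 3.1 and 3.4], take $C=E$ and $T_n'=S_n'=I$. Let $A$ and all the $f_i,A_i,\phi_i,S_k$ be zero, and take $\alpha_n=\beta_n=0$ and $\gamma_n=\eta_n=\mu_n=\frac12$, in the notation of that paper. The scheme then becomes (1.1). Example 3.5 satisfies every hypothesis of those theorems except the weak sequential continuity of $J$, and their conclusion fails although $F$ is a singleton.

The proofs in [2] use norm-to-norm uniform continuity of $J$ on bounded sets, which is not among the stated hypotheses. For the special case (1.1), Corollary 3.2(d) shows that it is not needed.

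Finally we show that (1.2) is the exact answer for an arbitrary family, once the block (3.13) is added. Let $X$ be smooth and uniformly convex, let $l\ge2$, and let $A_1,\dots,A_l$ be maximal monotone operators on $X$ with a common zero. On $E=X\times Y^{l-1}$ define, for $p=(x,y_1,\dots,y_{l-1})$,
$$T_jp=A_jx\times\{(0,\dots,0,Sy_j,0,\dots,0)\}\quad(j<l),\qquad T_lp=A_lx\times N_Ly_1\times\cdots\times N_Ly_{l-1},$$
where $Sy_j$ occupies the $j$th place. These operators are maximal monotone, being products of maximal monotone operators. The added block creates no new common zeros, since
$$\bigcap_jT_j^{-1}0=\Big(\bigcap_jA_j^{-1}0\Big)\times\{0\}.$$
For any constant parameters, (1.2) and (S2) give
$$Z(T_1,\dots,T_l)=Z(A_1,\dots,A_l)\times L^{l-1}.$$

**Theorem 3.7.** *Let $E$ and $T_1,\dots,T_l$ be as above, and fix constant parameters $r_1,\dots,r_l>0$. For $p\in E$ the following are equivalent:*

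*(i) $p\in Z(T_1,\dots,T_l)$;*

*(ii) in some admissible norm on $E$, some orbit of (1.1) converges weakly to $p$;*

*(iii) in some admissible norm on $E$, some orbit of (1.1) has $p$ as a weak cluster point.*

*If $X$ is 2-uniformly convex, the norm in (ii) can be chosen 2-uniformly convex.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.1. Assume (i). Write $p=(\bar x,\bar y_1,\dots,\bar y_{l-1})$ with $\bar y_j\in L$. Choose $w_j\in A_j\bar x$ with $\sum_jr_jw_j=0$ and $\langle\bar x,w_j\rangle=0$.

**Step 1.** *An additional coordinate.* Fix $j<l$. Carry out Steps 1–4 of the proof of Theorem 3.3 in $Y$, with $K=\{\bar y_j\}$ and the constant parameter $r_j$. Choose $\varepsilon$ so that $2\varepsilon$ is at most the constant $\varepsilon_0$ of the Hilbert space $\mathbb R\times Y$. In that space replace (3.11) by
$$p_{2n-1}=(0,\hat x_n),\quad\zeta_{2n-1}=(\varepsilon,\eta_n)/|x_n|,\qquad p_{2n}=(0,\hat y_n),\quad\zeta_{2n}=0 .$$
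All the pairings in (2.2) are unchanged, and $|\zeta_k|\le2\varepsilon$. So Lemma 2.4 applies with $2\varepsilon$ in place of $\varepsilon$.

After undoing the two scalings, we obtain a smooth 2-uniformly convex equivalent norm $\|\cdot\|_j$ on $\mathbb R\times Y$ with duality mapping $J_j$, a number $t_j>0$, and sequences $x_n^j\in L$ and $y_n^j\in Y$. They satisfy $x_n^j\rightharpoonup\bar y_j$ and
$$J_j(0,x_n^j)-J_j(0,y_n^j)=(t_j,\ r_jSy_n^j),\qquad J_j(0,y_n^j)-J_j(0,x_{n+1}^j)\in\{-t_j\}\times L^\perp.\tag{3.14}$$

**Step 2.** *The norm on $E$.* Put
$$\|(x,y_1,\dots,y_{l-1})\|^2=\|x\|_X^2+\sum_{j<l}\big\|\big(r_jt_j^{-1}\langle x,w_j\rangle,\ y_j\big)\big\|_j^2 .$$
This is a smooth equivalent norm. By Lemma 2.2 it is uniformly convex, and it is 2-uniformly convex if $X$ is. Write $J_j(0,y_j)=(\sigma_j,y_j^*)$. Since $\langle\bar x,w_j\rangle=0$, the chain rule gives
$$J(\bar x,y_1,\dots,y_{l-1})=\Big(J_X\bar x+\sum_{j<l}r_jt_j^{-1}\sigma_jw_j,\ y_1^*,\dots,y_{l-1}^*\Big).\tag{3.15}$$

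**Step 3.** *The orbit.* For $0\le j<l$ put
$$z_n^j=(\bar x,\ y_n^1,\dots,y_n^j,\ x_n^{j+1},\dots,x_n^{l-1}).$$
By (3.14) and (3.15), for $1\le j<l$,
$$Jz_n^{j-1}-Jz_n^j=(r_jw_j,\ 0,\dots,r_jSy_n^j,\dots,0)\in r_jT_jz_n^j .$$
Since $-\sum_{j<l}r_jw_j=r_lw_l$, we also have
$$Jz_n^{l-1}-Jz_{n+1}^0\in\{r_lw_l\}\times(L^\perp)^{l-1}\subset r_lT_lz_{n+1}^0 .$$
Thus $\{z_n^0\}$ is an orbit of (1.1), and $z_n^0\rightharpoonup p$. □

**Remark 3.8.** The norms in Theorems 3.3 and 3.7 depend on the parameters and on the prescribed cluster set or limit. We do not characterize the individual admissible norms for which $\omega_w(x_n)\subset F$ always holds.
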